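# Reward Correction for Probabilistic Inference in Stochastic Multi-path Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from a discrete Gibbs distribution with a policy that builds objects step by step. In deterministic environments, maximum entropy Reinforcement Learning (MaxEnt RL) is known to solve this problem once the reward is corrected with a backward transition probability. We extend this result to finite environments with stochastic transitions and cycles, and prove a converse that describes every unbiased correction. A single correction works for all energies if and only if every object can be reached with probability one. Otherwise, each correction is biased for almost every energy. For that case, we show that repeatedly re-estimating the correction converges to the attainable distribution closest to the target. When the target is attainable, an explicit feedback term improves the total variation error after $k$ MaxEnt RL problems from $O(1/\sqrt{k})$ to $O(1/k)$. The constants have no explicit dependence on the number of objects, and they vanish in deterministic environments. We prove that the first rate is tight, and that the second is optimal among schemes that adjust each object's reward from its own history.

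## 1 Introduction

Many inference problems require samples from an unnormalized distribution over graphs, trees or sequences. Generative Flow Networks (GFlowNets; Bengio et al., 2021, 2023) produce such samples with a policy that assembles an object through a sequence of decisions. MaxEnt RL (Ziebart, 2010) also produces stochastic policies, but it overweights objects that can be assembled in many ways.

Tiapkin et al. (2024) removed this bias by adding the logarithm of a backward transition probability to the reward. Deleu et al. (2024, Theorem 3.1) showed that only the total correction along a trajectory matters, and Morozov et al. (2025) allowed the state graph to have cycles. All three results assume deterministic transitions. Deleu et al. leave open the case of stochastic multi-path environments, where the GFlowNet constraints of Pan et al. (2023) can be unsatisfiable (Jiralerspong et al., 2024).

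In this work, we determine what reward correction can achieve in that case. We characterize the unbiased corrections (Theorem 3.1) and the environments in which one correction serves all energies (Corollary 3.2). For all remaining environments, we show how to approach the best attainable sampler through a sequence of MaxEnt RL problems (Theorem 3.4). We then introduce a correction that converges quadratically faster on attainable targets (Theorem 3.5), and give lower bounds for both rates.

## 2 Marginal sampling under stochastic transitions

Let $\mathcal X$ be a finite set, $\mathcal E:\mathcal X\to\mathbb R$ an energy, and $\alpha>0$ a temperature. The *target* is the Gibbs distribution

$$P(x)=R(x)/Z,\qquad R(x)=e^{-\mathcal E(x)/\alpha},\qquad Z=\sum_x R(x).$$

Targets are therefore exactly the strictly positive distributions on $\mathcal X$.

### 2.1 Maximum entropy Reinforcement Learning

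The environment has a finite state space $\mathcal S\supseteq\mathcal X$ and an initial state $s_0$. Each state $s$ has finitely many *moves* $a$, which lead to $s'\sim T(\cdot\mid s,a)$. The terminating states $x\in\mathcal X$ also have a stop action $\top$. A *complete trajectory* is a sequence $\tau=(s_0,a_0,\dots,s_n,\top)$ such that

$$T(\tau):=\prod_{t<n}T(s_{t+1}\mid s_t,a_t)>0.$$

It has length $n$ and outcome $x(\tau)=s_n$. We assume that no transition enters $s_0$ and that every state lies on a complete trajectory. Cycles are allowed.

A policy $\pi(a\mid h)$ may depend on the history $h=(s_0,a_0,\dots,s_t)$. Let $\pi(\tau)$ be the product of its action probabilities along $\tau$, including the stop, and let $\mu_\pi(\tau)=\pi(\tau)T(\tau)$. The policy is *proper* if it stops almost surely.

A *correction* is any function $c$ from complete trajectories to $[-\infty,\infty)$. The corrected MaxEnt RL problem is to maximize

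$$J(\pi)=\mathbb E_{\tau\sim\mu_\pi}\big[-\mathcal E(x(\tau))+c(\tau)-\alpha\log\pi(\tau)\big]. \tag{1}$$

The last term has the same expectation as the usual sum of policy entropies. The maximum is over *admissible* policies, meaning proper policies under which the bracket is integrable. If the environment is acyclic and $c$ is finite, all policies are admissible. The objective depends only on $\mu_\pi$, and there is at most one optimal law (Lemma A.2).

**Notations.** We write $p_\mu$ for the law of $x(\tau)$ under $\mu$, called the terminating state distribution. For a prefix $u$, $\mu(u)$ is the mass of the trajectories that start with $u$. A *backward kernel* $B$ assigns to each $x$ a distribution $B(\cdot\mid x)$ on the complete trajectories with outcome $x$. We set $(p\otimes B)(\tau)=p(x(\tau))\,B(\tau\mid x(\tau))$ and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

### 2.2 Sampling terminating states

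A distribution $\mu$ on complete trajectories is *realizable* if $\mu=\mu_\pi$ for a proper policy $\pi$. By Lemma A.1, this holds exactly when

$$\mu(h,a,s')=\mu(h,a)\,T(s'\mid s,a) \tag{2}$$

for every history $h$ ending in $s$, every move $a$ and every $s'$. In a deterministic environment, (2) always holds.

The *attainable* distributions form the polytope $\mathcal C=\{p_\mu:\mu\text{ realizable}\}$ (Lemma C.1). We call a correction *unbiased for $P$* if (1) has a maximizer whose terminating state distribution is $P$.

To see what noise changes, take two moves $a=\pm1$ from $s_0$ and two outcomes $x=\pm1$, with

$$T(x\mid s_0,a)=(1+\beta ax)/2,\qquad 0<\beta<1. \tag{3}$$

A target with mean $u$ is attainable whenever $|u|\le\beta$. For any finite correction, the outcome of the optimal policy has mean $\beta\tanh(\beta\operatorname{artanh}u+b)$, where $b$ depends on the correction but not on $u$. This equals $u$ for at most one value of $u$ (Corollary 3.2). A fixed correction is therefore biased even on attainable targets.

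### 2.3 Generative Flow Networks

A *backward transition probability* $P_B(s,a\mid s')$ is, for each $s'\ne s_0$, a distribution over the pairs $(s,a)$ with $T(s'\mid s,a)>0$. If it is positive, it defines a finite Markov chain absorbed at $s_0$. Then $B(\tau\mid x)=\prod_{t<n}P_B(s_t,a_t\mid s_{t+1})$ is a backward kernel, under which the length has exponential tails.

Stochastic GFlowNets (Bengio et al., 2023; Pan et al., 2023) seek a flow $F>0$ and a Markov policy $P_F$ with $F(x)P_F(\top\mid x)=R(x)$, such that the Detailed Balance (DB) residual

$$\Delta_{\mathrm{DB}}(s,a,s')=\log\frac{F(s)\,P_F(a\mid s)\,T(s'\mid s,a)}{F(s')\,P_B(s,a\mid s')} \tag{4}$$

vanishes on every transition. Such a solution need not exist.

## 3 Bridging MaxEnt RL & GFlowNets in stochastic environments

### 3.1 Reward correction

To a backward kernel $B$ we associate a correction and a set of distributions:

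$$c_B(\tau)=\alpha\log\frac{B(\tau\mid x(\tau))}{T(\tau)},\qquad \mathcal L(B)=\{p:\ p\otimes B\text{ is realizable}\}.$$

By (2), $\mathcal L(B)$ consists of the probability vectors that solve the homogeneous linear system

$$\sum_x p(x)\big[B(h,a,s'\mid x)-T(s'\mid s,a)\,B(h,a\mid x)\big]=0\quad\text{for all }h,a,s'. \tag{5}$$

**Theorem 3.1** (Gen. of Deleu et al., 2024; Theorem 3.1). *In every environment of Section 2.1, the following hold.*

*(a) For every backward kernel $B$, the correction $c_B$ is unbiased for every target $P\in\mathcal L(B)$. The optimal law is $P\otimes B$, and the optimal value is $\alpha\log Z$.*

*(b) Conversely, let $c$ be any correction that is unbiased for at least one target. Then there is a backward kernel $B$ such that $c$ is unbiased for a target $P$ if and only if $P\in\mathcal L(B)$. For all these targets, the optimal law is $P\otimes B$.*

*(c) On the support of that kernel,*

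$$c(\tau)=c_B(\tau)+\kappa+\sum_{t<n}\xi(h_t,a_t,s_{t+1}),$$

*where $\kappa$ is a constant, $h_t$ is the history up to $s_t$, and $\sum_{s'}T(s'\mid s,a)\,\xi(h,a,s')=0$.*

The proof is in Appendix A. In a deterministic environment, $T(\tau)=1$ and $\mathcal L(B)$ is the whole simplex. Part (a) then gives the theorem of Deleu et al. (2024), and the sampling guarantee of Morozov et al. (2025) on cyclic graphs. In that case $\xi=0$, and the corrections $\kappa+\alpha\log B$ are the only unbiased ones.

The main content is part (b). It says that all targets served by one correction share the same law of the trajectory given its outcome. This decides when a correction can be chosen independently of the energy.

**Corollary 3.2.** *The following are equivalent:*

1. *Some correction is unbiased for every energy.*
2. *Some correction is unbiased for $|\mathcal X|$ linearly independent targets.*
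3. *For every $x\in\mathcal X$, some policy $\pi_x$ stops at $x$ with probability one.*

*When these conditions hold, the correction*

$$c(\tau)=\alpha\log\pi_{x(\tau)}(\tau) \tag{6}$$

*is unbiased for every energy. When they fail, every correction fails to be unbiased for Lebesgue-almost every energy. If every proper policy gives positive probability to every $x$, then each correction is unbiased for at most one target.*

The correction (6) is the log-likelihood of the actions under a policy aiming at the object that was eventually produced. It applies, for example, to a deterministic environment made noisy by letting each move fail with some probability less than one, leaving the state unchanged. In general, it cannot be replaced by a sum of per-transition rewards (Proposition 5.1).

### 3.2 Equivalence between SQL & averaged DB

When $B$ comes from a backward transition probability, $c_B$ is implemented by the per-transition rewards

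$$r(s,a,s')=\alpha\log\frac{P_B(s,a\mid s')}{T(s'\mid s,a)},\qquad r(x,\top)=-\mathcal E(x). \tag{7}$$

Set $V_{\rm soft}=\alpha\log F$ and $Q_{\rm soft}(s,a)=\alpha\log\big(F(s)P_F(a\mid s)\big)$. The residual of Soft Q-Learning (SQL; Haarnoja et al., 2017) is then

$$Q_{\rm soft}(s,a)-\mathbb E_{s'}\big[r(s,a,s')+V_{\rm soft}(s')\big]=\alpha\,\mathbb E_{s'}\big[\Delta_{\rm DB}(s,a,s')\big].$$

So SQL requires (4) to vanish only on average over the noise. This weaker condition can always be met.

**Proposition 3.3.** *For every positive $P_B$ and every energy, there is a unique pair of a flow $F>0$ and a positive Markov policy $P_F$ such that*

$$\mathbb E_{s'\sim T(\cdot\mid s,a)}\big[\Delta_{\rm DB}(s,a,s')\big]=0,\qquad F(x)P_F(\top\mid x)=R(x) \tag{8}$$

*for all moves $(s,a)$ and all $x\in\mathcal X$. With the rewards (7), a policy is admissible exactly when its expected length is finite, and then*

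$$J(\pi)=\alpha\log F(s_0)-\alpha\,\mathrm{KL}(\mu_\pi\,\|\,\mu_{P_F}). \tag{9}$$

*In particular, $P_F$ is optimal.*

On acyclic graphs this is soft dynamic programming (Ziebart, 2010). The proof in Appendix B also covers cycles without discounting.

### 3.3 Iterated reward correction

When the conditions of Corollary 3.2 fail, the correction has to depend on the energy. The target may also be unattainable, so we aim for

$$P^\dagger=\arg\min_{p\in\mathcal C}\mathrm{KL}(p\,\|\,P),$$

which equals $P$ whenever $P\in\mathcal C$.

Let $\pi$ be a Markov policy of finite expected length, and let $d(s)$ be its expected number of visits to $s$. Its *reversal* is

$$P_B(s,a\mid s')=d(s)\,\pi(a\mid s)\,T(s'\mid s,a)\,/\,d(s'), \tag{10}$$

chosen arbitrarily where $d(s')=0$. Starting from any positive $P_B^0$, we repeat two steps for $k=1,2,\dots$

1. Let $\pi_k$ be the optimal policy for the rewards (7), with backward probability $P_B^{k-1}$ and energy $\mathcal E+\alpha y_{k-1}$.
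2. Let $P_B^k$ be the reversal of $\pi_k$.

Here $y_k:\mathcal X\to\mathbb R$ is a feedback term. We write $p_k$ for the terminating state distribution of $\pi_k$, and $B_k$ for the kernel of $P_B^k$. All iterates are positive by Proposition 3.3.

With $y_k=0$, this is the exact form of the alternating scheme that Gritsaev et al. (2025) proposed for deterministic environments, where it finishes in one round. Under noise, its speed is governed by

$$D=\inf\big\{\mathrm{KL}(\mu\,\|\,P^\dagger\otimes B_0):\ \mu\text{ realizable},\ p_\mu=P^\dagger\big\}.$$

**Theorem 3.4.** *In every environment and for every energy, the following hold.*

*(a) For some $P_B$, possibly with zero entries, the optimal policy for the rewards (7) samples exactly from $P^\dagger$. In particular, a target has an unbiased correction if and only if it is attainable.*

*(b) With $y_k=0$, for every $k\ge1$,*

$$\mathrm{KL}(p_k\,\|\,P^\dagger)\le \mathrm{KL}(p_k\,\|\,P)-\min_{p\in\mathcal C}\mathrm{KL}(p\,\|\,P)\le \frac Dk.$$

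*(c) $D$ is finite, and $D=0$ in deterministic environments. If trajectories have length at most $H$, each state has at most $m$ incoming pairs $(s,a)$, and $P_B^0$ is uniform, then $D\le H\log m$.*

### 3.4 Accelerated reward correction

For an attainable target, Theorem 3.4 and Pinsker's inequality give $\mathrm{TV}(p_k,P)\le\sqrt{D/(2k)}$. We can do better by penalizing the objects that have been oversampled so far and favoring the others. Define

$$S_k(x)=\sum_{j=1}^k\Big(\frac{p_j(x)}{P(x)}-1\Big),\qquad y_k(x)=\tfrac12\operatorname{sgn}\big(S_k(x)\big)\log\big(1+|S_k(x)|\big), \tag{11}$$

with $S_0=y_0=0$.

**Theorem 3.5.** *Let $P$ be attainable, and run the iteration with the feedback (11). For every $k\ge1$, the average $\bar p_k=\frac1k\sum_{j\le k}p_j$ satisfies*

$$\mathrm{TV}(\bar p_k,P)\le\frac{\sqrt D+\frac23D}{k}.$$

Both theorems are proved in Appendix C. To sample from $\bar p_k$, we draw $j$ uniformly and run $\pi_j$. For $D\ge1$, the number of MaxEnt RL problems that guarantees accuracy $\varepsilon$ falls from $O(D/\varepsilon^2)$ to $O(D/\varepsilon)$. The scheme has no step size and does not need to know $D$.

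Evaluating (11) requires no sum over trajectories, because $p_j(x)=\mu_{\pi_j}(\tau)/B_j(\tau\mid x)$ for any single $\tau$ with outcome $x$. The constant $Z$ comes from one more MaxEnt RL problem. If the agent is allowed to choose the pair $(a,s')$, the environment becomes deterministic, and its optimal corrected value is $\alpha\log Z$ by Theorem 3.1(a).

## 4 Related Work

**Generative Flow Networks.** The connections with MaxEnt RL in Tiapkin et al. (2024), Mohammadpour et al. (2024), Deleu et al. (2024) and Morozov et al. (2025) concern deterministic transitions. For stochastic trees, Jiralerspong et al. (2024) obtain satisfiable constraints by averaging flows, without requiring the resulting policy to sample from $P$. Condition (8) averages log-flows instead.

Theorem 3.1(a) rests on the variational identity of Tiapkin et al. (2024, Proposition 1). Zhang et al. (2026, Theorem 16) also observe, on acyclic graphs, that the reward-matching path law remains optimal under fixed chance transitions if it can be realized. We claim little novelty for that direction. To our knowledge, the converse and Corollary 3.2 are new.

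**Reinforcement Learning.** Requiring each $B(\cdot\mid x)$ to satisfy (2) says that the outcome is independent of the transition noise. Paster et al. (2022) and Yang et al. (2023) identified this condition for outcome-conditioned imitation. The term $\xi$ in Theorem 3.1(c) is a history-dependent form of the reward invariances studied by Skalse et al. (2023). Matching a state distribution through a sequence of RL problems is the subject of convex RL (Hazan et al., 2019; Zahavy et al., 2021), where the generic rate for a nonsmooth objective such as total variation is $O(1/\sqrt k)$.

**Entropic projections.** Theorem 3.4(b) adapts the alternating minimization argument of Csiszár and Tusnády (1984), and parallels the bound of Léger (2021) for Sinkhorn's algorithm. Wang (2026) proves an $O(1/k)$ marginal error for Sinkhorn's algorithm with instance-dependent constants, whereas our bounds depend only on $D$.

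Feeding back accumulated errors is familiar from herding (Welling, 2009) and Bregman multiplier methods (Wang and Banerjee, 2014). Theorem 3.5 was motivated by the $O(1/k)$ rates that area convexity gives for $\ell_1$ problems (Sherman, 2017; Jambulapati et al., 2019). We have not seen the feedback (11) or its analysis elsewhere.

## 5 Examples & lower bounds

We use three small environments to show the limits of the results above. The proofs are in Appendix D.

### 5.1 Trajectory-level corrections are necessary

In deterministic environments, per-transition corrections always suffice. Under noise, the trajectory-level formulation of Deleu et al. (2024) becomes strictly more powerful.

**Proposition 5.1.** *There is an acyclic environment in which (6) is unbiased for every energy, but no correction of the form $\sum_{t<n}\rho(s_t,a_t,s_{t+1})+\rho(s_n,\top)$ is.*

### 5.2 Optimality of the rates

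Call an instance of the iteration in Section 3.3 *pointwise* if $y_k(x)=f_k\big(P(x),p_1(x),\dots,p_k(x)\big)$ for some real-valued functions $f_k$. These functions are arbitrary and may depend on the environment. Both of our schemes are pointwise.

**Proposition 5.2.** *Let $k\ge1$ and $0<\lambda\le\frac12$. Each statement below holds for some environment, some attainable target, and some positive $P_B^0$ with $D\le\lambda^2$.*

*(a) With zero feedback, every mixture $\bar p$ of $p_1,\dots,p_k$ has $\mathrm{TV}(\bar p,P)\ge\lambda/\sqrt{32k}$ and $\mathrm{KL}(\bar p\,\|\,P)\ge\lambda^2/(16k)$.*

*(b) For every pointwise scheme, every such mixture has $\mathrm{TV}(\bar p,P)\ge\lambda/(4k+4)$.*

Thus Theorem 3.4(b) is tight up to a factor of 16, and averaging alone does not accelerate it. On these instances, Theorem 3.5 gives $\mathrm{TV}(\bar p_k,P)\le4\lambda/(3k)$, which is within a factor of 11 of (b).

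## 6 Discussion

**Scope of the converse.** As in Deleu et al. (2024), the correction is added to the negative energy, and the entropy coefficient equals the Gibbs temperature. Corollary 3.2 does not rule out nonlinear transformations of the energy that are exact on a restricted family of targets.

**Exact subproblems.** Theorems 3.4 and 3.5 count exact MaxEnt RL solutions and exact reversals, with $T$ known. They are not guarantees for training with function approximation, and we report no experiments.

**Dependence on $D$.** Proposition 5.2 settles the dependence on $k$ for pointwise schemes, and the dependence on $D$ for $D\le\frac14$. We do not prove a matching bound for large $D$.

## 7 Conclusion & Future work

Energy-independent reward correction extends beyond deterministic environments exactly to those in which every object can be reached almost surely. In any other environment, an iterated correction converges to the best attainable sampler, and error feedback accelerates it when the target is attainable. Natural next steps are to allow inexact subproblems, to accelerate convergence for unattainable targets, and to treat continuous state spaces.

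## References

- Bengio, E., Jain, Korablyov, Precup, Bengio, Y. (2021). Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*.
- Bengio, Y., Lahlou, Deleu, Hu, Tiwari, Bengio, E. (2023). GFlowNet foundations. *JMLR*.
- Csiszár (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*.
- Csiszár, Tusnády (1984). Information geometry and alternating minimization procedures. *Statistics & Decisions*.
- Deleu, Nouri, Malkin, Precup, Bengio (2024). Discrete probabilistic inference as control in multi-path environments. *UAI*. arXiv:2402.10309.
- Etessami, Kwiatkowska, Vardi, Yannakakis (2008). Multi-objective model checking of Markov decision processes. *LMCS*.
- Gritsaev, Morozov, Samsonov, Tiapkin (2025). Optimizing backward policies in GFlowNets via trajectory likelihood maximization. *ICLR*.
- Haarnoja, Tang, Abbeel, Levine (2017). Reinforcement learning with deep energy-based policies. *ICML*.
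- Hazan, Kakade, Singh, Van Soest (2019). Provably efficient maximum entropy exploration. *ICML*.
- Jambulapati, Sidford, Tian (2019). A direct Õ(1/ε) iteration parallel algorithm for optimal transport. *NeurIPS*.
- Jiralerspong et al. (2024). Expected flow networks in stochastic environments and two-player zero-sum games. *ICLR*.
- Koller, Megiddo, von Stengel (1996). Efficient computation of equilibria for extensive two-person games. *Games and Economic Behavior*.
- Léger (2021). A gradient descent perspective on Sinkhorn. *Applied Mathematics & Optimization*.
- Mohammadpour, Bengio, Frejinger, Bacon (2024). Maximum entropy GFlowNets with soft Q-learning. *AISTATS*.
- Morozov, Maksimov, Tiapkin, Samsonov (2025). Revisiting non-acyclic GFlowNets in discrete environments. *ICML*.
- Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Pan, Zhang, Jain, Huang, Bengio (2023). Stochastic generative flow networks. *UAI*.
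- Paster, McIlraith, Ba (2022). You can't count on luck: Why decision transformers and RvS fail in stochastic environments. *NeurIPS*.
- Sherman (2017). Area-convexity, ℓ∞ regularization, and undirected multicommodity flow. *STOC*.
- Skalse, Farrugia-Roberts, Russell, Abate, Gleave (2023). Invariance in policy optimisation and partial identifiability in reward learning. *ICML*.
- Tiapkin, Morozov, Naumov, Vetrov (2024). Generative flow networks as entropy-regularized RL. *AISTATS*.
- Wang, G. (2026). Sharp O(1/k) convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973.
- Wang, H., Banerjee (2014). Bregman alternating direction method of multipliers. *NeurIPS*.
- Welling (2009). Herding dynamical weights to learn. *ICML*.
- Yang, Schuurmans, Abbeel, Nachum (2023). Dichotomy of control: Separating what you can control from what you cannot. *ICLR*.
- Zahavy, O'Donoghue, Desjardins, Singh (2021). Reward is enough for convex MDPs. *NeurIPS*.
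- Zhang et al. (2026). SkillFlow: Flow-driven recursive skill evolution for agentic orchestration. arXiv:2605.14089.
- Ziebart (2010). *Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy*. PhD thesis, Carnegie Mellon University.

---

# Supplementary Material

Dividing (1) by $\alpha$, we take $\alpha=1$ throughout. Adding a constant to the energy only shifts $J$. Outside Appendix B, we therefore also take $Z=1$ and write

$$J_P(\mu)=\mathbb E_\mu\log\frac{M}{\mu},\qquad M(\tau)=P(x(\tau))\,T(\tau)\,e^{c(\tau)}.$$

Admissibility does not depend on $P$, because $\log P$ is bounded. We use two standard facts about probability distributions on a countable set. First, $\log(\mu/\nu)$ is $\mu$-integrable exactly when $\mathrm{KL}(\mu\|\nu)<\infty$. Second, the chain rule gives

$$\mathrm{KL}(p\otimes B\,\|\,q\otimes B')=\mathrm{KL}(p\|q)+\sum_xp(x)\,\mathrm{KL}\big(B(\cdot\mid x)\,\|\,B'(\cdot\mid x)\big). \tag{12}$$

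## A Reward correction

The first lemma is the sequence-form description of policies (Koller et al., 1996). The second is a version of the Pythagorean theorem of Csiszár (1975) that does not require $M$ to be summable.

**Lemma A.1.** *A distribution $\mu$ on complete trajectories is realizable if and only if it satisfies (2). Consequently, any affine combination of realizable laws that is nonnegative is realizable.*

*Proof.* For a proper policy, $\mu_\pi(u)$ is the probability that the process starts with $u$, so (2) holds.

Conversely, set $\pi(a\mid h)=\mu(h,a)/\mu(h)$ when $\mu(h)>0$, including for $a=\top$, and define $\pi$ arbitrarily elsewhere. If $\mu(\tau)>0$, then by (2) the product $\pi(\tau)T(\tau)$ telescopes to $\mu(\tau)$. These masses sum to one, so $\pi$ is proper and $\mu_\pi=\mu$. The last claim holds because (2) is linear. ∎

**Lemma A.2.** *Let $\mu^*$ maximize $J=J_P$. Every admissible $\mu$ satisfies*

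$$J(\mu)\le J(\mu^*)-\mathrm{KL}(\mu\|\mu^*). \tag{13}$$

*If $\mu$ is realizable and $\mu\le L\mu^*$ for some constant $L\ge1$, then $\mu$ is admissible and equality holds in (13). Moreover, $\mathbb E_\mu g=\mathbb E_{\mu^*}g$, where $g=\log(M/\mu^*)$.*

*Proof.* For $0<t<1$, the law $\mu_t=(1-t)\mu^*+t\mu$ is realizable. We have $\mathrm{KL}(\mu\|\mu_t)\le\log\frac1t$ and $\mathrm{KL}(\mu^*\|\mu_t)\le\log\frac1{1-t}$. Hence $\log(M/\mu_t)$ is integrable under both $\mu$ and $\mu^*$. So $\mu_t$ is admissible, and

$$J(\mu_t)=(1-t)\big[J(\mu^*)+\mathrm{KL}(\mu^*\|\mu_t)\big]+t\big[J(\mu)+\mathrm{KL}(\mu\|\mu_t)\big].$$

Since $J(\mu_t)\le J(\mu^*)$, we get $J(\mu)+\mathrm{KL}(\mu\|\mu_t)\le J(\mu^*)$. Letting $t\to0$ gives (13), by lower semicontinuity of KL.

Now let $\mu\le L\mu^*$ be realizable. Then $g$ is $\mu$-integrable and $\mathrm{KL}(\mu\|\mu^*)\le\log L$. So $\mu$ is admissible, with $J(\mu)=\mathbb E_\mu g-\mathrm{KL}(\mu\|\mu^*)$, and (13) reads $\mathbb E_\mu g\le\mathbb E_{\mu^*}g$.

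The law $\mu'=\mu^*+(\mu^*-\mu)/L$ satisfies $0\le\mu'\le2\mu^*$ and is realizable by Lemma A.1. The same inequality for $\mu'$ gives $\mathbb E_\mu g\ge\mathbb E_{\mu^*}g$. ∎

**Proof of Theorem 3.1.**

(a) For $c=c_B$ we have $M=P\otimes B$, so $J_P(\mu)=-\mathrm{KL}(\mu\|P\otimes B)$. If $P\otimes B$ is realizable, it is the unique maximizer, with value $0$. Undoing the normalization gives the value $\alpha\log Z$.

(b) Let $c$ be unbiased for $P_1$, with optimal law $\mu_1$. Since $P_1>0$, we can write $\mu_1=P_1\otimes B$ for a unique backward kernel $B$.

Suppose that $c$ is also unbiased for $P_2$, with optimal law $\mu_2=P_2\otimes B'$. Applying (13) to each problem and adding,

$$\begin{aligned}\mathrm{KL}(\mu_2\|\mu_1)+\mathrm{KL}(\mu_1\|\mu_2)&\le J_{P_1}(\mu_1)-J_{P_1}(\mu_2)+J_{P_2}(\mu_2)-J_{P_2}(\mu_1)\\&=\sum_x\big(P_1(x)-P_2(x)\big)\log\frac{P_1(x)}{P_2(x)}\\&=\mathrm{KL}(P_2\|P_1)+\mathrm{KL}(P_1\|P_2).\end{aligned}$$

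By (12), all conditional divergences between $B$ and $B'$ vanish. Hence $B'=B$ and $P_2\in\mathcal L(B)$.

Conversely, let $P\in\mathcal L(B)$ be a target. For admissible $\mu$, (13) gives

$$J_P(\mu)=J_{P_1}(\mu)+\sum_xp_\mu(x)\log\frac{P(x)}{P_1(x)}\le J_{P_1}(\mu_1)-\mathrm{KL}(\mu\|P\otimes B).$$

The law $P\otimes B$ is realizable and bounded by a multiple of $\mu_1$. By Lemma A.2, it is admissible and attains equality. It is therefore optimal, so $c$ is unbiased for $P$.

(c) Take $P=P_1$. On the support of $B$, we have $g=\log(M/\mu_1)=c-c_B$. For each prefix $u$ with $\mu_1(u)>0$, let $G(u)=\mathbb E_{\mu_1}[g\mid u]$.

Fix $(h,a)$ with $\mu_1(h,a)>0$, allowing $a=\top$. Change the optimal policy at $h$ alone, so that it plays $a$ with probability one. The resulting law is

$$\mu_1+\mu_1(h)\big[\mu_1(\cdot\mid h,a)-\mu_1(\cdot\mid h)\big].$$

It is realizable and bounded by a multiple of $\mu_1$, so Lemma A.2 gives $G(h,a)=G(h)$.

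For a move $a$, define $\xi(h,a,s')=G(h,a,s')-G(h,a)$ when $\mu_1(h,a,s')>0$, and $\xi=0$ otherwise. By (2) and the tower property, $\xi$ has mean zero under $T(\cdot\mid s,a)$. Telescoping gives

$$g(\tau)=G(h_n,\top)=G(s_0)+\sum_{t<n}\xi(h_t,a_t,s_{t+1}),$$

which is the claim with $\kappa=G(s_0)$. ∎

In a deterministic environment, $\xi=0$. Moreover, $c=-\infty$ off the support of $B$, since otherwise a point mass there would be admissible and would violate (13). Hence $c=\kappa+\log B$ everywhere.

**Proof of Corollary 3.2.** Clearly 1 implies 2.

Assume 2, and take $B$ from Theorem 3.1(b). The linear forms in (5) vanish on a basis of $\mathbb R^{\mathcal X}$, so they vanish identically. Each $B(\cdot\mid x)$ is then realizable, which gives 3.

Assume 3, and set $B(\cdot\mid x)=\mu_{\pi_x}$. Every $P\otimes B$ is a mixture of realizable laws, so $\mathcal L(B)$ is the whole simplex. The correction $c_B$ equals (6), and Theorem 3.1(a) gives 1.

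If 2 fails, the targets for which a given $c$ is unbiased lie in a proper linear subspace. Their energies satisfy $\sum_xw(x)e^{-\mathcal E(x)}=0$ for some $w\ne0$, which defines a null set.

Finally, suppose that $c$ is unbiased for two distinct targets. The line through them meets the boundary of the simplex at a point $p$, and $p$ also solves (5). Then $p\otimes B$ is realizable and gives probability zero to some $x$. ∎

## B Equivalence between SQL & averaged DB

**Proof of Proposition 3.3.**

*Existence.* Extend $R$ by zero outside $\mathcal X$. For $F>0$, define

$$W_F(s,a)=\prod_{s':\,T(s'\mid s,a)>0}\Big(\frac{P_B(s,a\mid s')F(s')}{T(s'\mid s,a)}\Big)^{T(s'\mid s,a)},\qquad(\Gamma F)(s)=R(s)+\sum_{a\ne\top}W_F(s,a).$$

A positive fixed point of $\Gamma$ gives a solution of (8), with $P_F(a\mid s)=W_F(s,a)/F(s)$ and $P_F(\top\mid x)=R(x)/F(x)$. The map $\Gamma$ is continuous and monotone, so it suffices to find a subsolution lying below a supersolution.

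The uniform policy has finite expected length from every state, so its soft value $V$ under the rewards (7) is finite. Put $\underline F=e^V$. Its Bellman equation says that $V(s)$ is the logarithm of the number of actions at $s$, plus the average of their values. These values are $\log W_{\underline F}(s,a)$ for a move and $\log R(s)$ for the stop. Jensen's inequality then gives $\underline F\le\Gamma\underline F$.

Next, let $\overline F(s)$ be the sum over $x$ of $R(x)$ times the expected number of visits to $s$ under $B(\cdot\mid x)$. This is finite and positive, and

$$\overline F(s)=R(s)+\sum_{a,s'}P_B(s,a\mid s')\,\overline F(s').$$

The weighted AM–GM inequality gives $W_F(s,a)\le\sum_{s'}P_B(s,a\mid s')F(s')$. Hence $\Gamma(L\overline F)\le L\overline F$ for every $L\ge1$. Choose $L\geq 1$ with $\underline F\le L\overline F$. The iterates $\Gamma^j\underline F$ increase and stay below $L\overline F$, so they converge to a positive fixed point.

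*Admissibility.* A realizable $\mu$ is admissible exactly when $\mathrm{KL}(\mu\|P\otimes B)<\infty$. There is a constant $C$ with $-\log(P\otimes B)(\tau)\le C(1+n)$, so finite expected length implies finite divergence. Conversely, $\mathbb E_{P\otimes B}\,e^{\epsilon n}<\infty$ for some $\epsilon>0$, and the Gibbs variational inequality gives

$$\epsilon\,\mathbb E_\mu n\le\mathrm{KL}(\mu\|P\otimes B)+\log\mathbb E_{P\otimes B}\,e^{\epsilon n}.$$

*Optimality.* For any solution of (8), telescoping gives

$$\sum_{t<n}\Delta_{\rm DB}(s_t,a_t,s_{t+1})=\log\frac{F(s_0)\,\mu_{P_F}(\tau)}{R(x(\tau))\,B(\tau\mid x(\tau))}.$$

The summands are bounded, and each has conditional mean zero given the history and the move. Under a policy of finite expected length, the sum therefore has mean zero, by Fubini's theorem. Substituting into $J(\mu)=\mathbb E_\mu\log(RB/\mu)$ yields (9).

*Uniqueness.* By (9), all solutions have the same trajectory law. They have the same $P_F$, since every state is visited with positive probability. If $F$ and $F'$ both solve (8) with this policy, then $\log(F/F')$ vanishes on $\mathcal X$ and equals its expectation after any move. It is thus a bounded martingale along a trajectory of $P_F$ from any state. That trajectory reaches $\mathcal X$ almost surely, so $F=F'$. ∎

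## C Iterated & accelerated reward correction

### C.1 Preliminary results

The following description of $\mathcal C$ is classical (see Etessami et al., 2008).

**Lemma C.1.** *$\mathcal C$ is a polytope, and each of its points is attained by a Markov policy of finite expected length.*

*Proof.* Consider the polyhedron of vectors $d(s,a)\ge0$, stop actions included, such that for every $s'$,

$$d(s'):=\sum_ad(s',a)=\mathbf 1[s'=s_0]+\sum_{s,\,a\ne\top}d(s,a)\,T(s'\mid s,a).$$

Summing over $s'$ gives $\sum_xd(x,\top)=1$. The projection $\mathcal C_0$ onto the coordinates $d(\cdot,\top)$ is therefore a polytope. It contains the terminating state distribution of every policy of finite expected length, as one sees by taking expected visit counts.

Given $d$ in the polyhedron, set $\pi(a\mid s)=d(s,a)/d(s)$, arbitrarily where $d(s)=0$. By induction on $j$, $d(s)$ bounds the expected number of visits of $\pi$ to $s$ in the first $j$ steps. So $\pi$ has finite expected length, and its terminating state distribution is at most $d(\cdot,\top)$. Both sum to one, so they are equal.

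Finally, follow any proper policy for $j$ steps and then switch to the uniform policy. The result has finite expected length, and its terminating state distribution converges to the original one as $j\to\infty$. Since $\mathcal C_0$ is closed, $\mathcal C=\mathcal C_0$. ∎

It follows that $P^\dagger$ exists and is unique. The projection inequality for convex sets (Csiszár, 1975, Theorem 2.2) states that

$$\mathrm{KL}(p\|P)\ge\mathrm{KL}(p\|P^\dagger)+\mathrm{KL}(P^\dagger\|P)\quad\text{for all }p\in\mathcal C. \tag{14}$$

The uniform policy gives a positive $p$, so (14) forces $P^\dagger>0$.

Let $\pi$ be a Markov policy of finite expected length whose terminating state distribution $p$ is positive. The product of (10) along a trajectory telescopes. Since $d(s_0)=1$ and $p(x)=d(x)\pi(\top\mid x)$, the reversal defines a backward kernel $B$ with

$$\mu_\pi=p\otimes B. \tag{15}$$

Both sides vanish on any trajectory through a state with $d(s)=0$.

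Write $K(\mu,B)=\mathrm{KL}(\mu\|p_\mu\otimes B)\ge0$. This is finite when $\mu$ has finite expected length and $B$ comes from a positive $P_B$. Write also $\mu_k=\mu_{\pi_k}=p_k\otimes B_k$.

**Lemma C.2.** *Let $\mu$ be realizable, with finite expected length and $p_\mu=p$. For any feedback terms and every $k\geq 1$,*

$$K(\mu,B_{k-1})-K(\mu,B_k)\ge\mathrm{KL}(p_k\|P)-\mathrm{KL}(p\|P)+\mathrm{KL}(p\|p_k)+\langle y_{k-1},\,p_k-p\rangle.$$

*Proof.* By (12), the objective of round $k$ is

$$J_k(\nu)=-\mathrm{KL}(p_\nu\|P)-K(\nu,B_{k-1})-\langle y_{k-1},p_\nu\rangle. \tag{16}$$

By (9) and (12),

$$J_k(\mu_k)-J_k(\mu)=\mathrm{KL}(\mu\|\mu_k)=\mathrm{KL}(p\|p_k)+K(\mu,B_k).$$

Substitute (16) on the left, rearrange, and drop the term $K(\mu_k,B_{k-1})\ge0$. ∎

### C.2 Proof of Theorem 3.4

(a) By Lemma C.1, some Markov policy $\pi$ of finite expected length attains $P^\dagger$. Let $B$ be the kernel of its reversal. With the correction $c_B$,

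$$J_P(\nu)=-\mathrm{KL}(p_\nu\|P)-K(\nu,B)\le-\mathrm{KL}(P^\dagger\|P).$$

By (15), equality holds at $\nu=\mu_\pi$.

(c) The law $\mu_\pi$ from (a) shows that $D<\infty$. In a deterministic environment, $P^\dagger\otimes B_0$ is realizable, so $D=0$. In the bounded case, $K(\mu,B_0)\le\mathbb E_\mu[-\log B_0]\le H\log m$ for every $\mu$.

(b) Take any realizable $\mu$ with $p_\mu=P^\dagger$ and $K(\mu,B_0)<\infty$. It has finite expected length, by the admissibility argument of Appendix B. Summing Lemma C.2 with zero feedback gives

$$\sum_{j=1}^k\big[\mathrm{KL}(p_j\|P)-\mathrm{KL}(P^\dagger\|P)\big]\le K(\mu,B_0).$$

The summands are nonincreasing. Indeed, $K(\mu_j,B_j)=0$, so (16) gives

$$-\mathrm{KL}(p_{j+1}\|P)\ge J_{j+1}(\mu_{j+1})\ge J_{j+1}(\mu_j)=-\mathrm{KL}(p_j\|P).$$

The last summand is therefore at most $K(\mu,B_0)/k$. Taking the infimum over $\mu$ proves the second inequality in (b). The first is (14). ∎

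### C.3 Proof of Theorem 3.5

For $u\geq 0$ and $S\in\mathbb R$, define

$$\varphi(u)=(1+u)\log(1+u)-u,\qquad\Phi(S)=\tfrac12\varphi(|S|),\qquad\psi(S)=\tfrac12\operatorname{sgn}(S)\log(1+|S|).$$

Then $\Phi$ is convex with $\Phi'=\psi$ and $\Phi(0)=0$. The feedback (11) is $y_k=\psi(S_k)$.

*Step 1: a scalar inequality.* We claim that for all $S\in\mathbb R$ and $\delta>-1$,

$$\Phi(S+\delta)-\Phi(S)\le\delta\,\psi(S)+\delta\log(1+\delta). \tag{17}$$

If $S$ and $S+\delta$ have the same sign, subadditivity of $u\mapsto\log(1+u)$ gives $|\psi(S+\delta)-\psi(S)|\le\frac12\log(1+|\delta|)$. Otherwise, both $|S|$ and $|S+\delta|$ are at most $|\delta|$. In either case,

$$|\psi(S+\delta)-\psi(S)|\le\log(1+|\delta|)\le|\log(1+\delta)|.$$

Convexity gives $\Phi(S+\delta)-\Phi(S)\le\delta\,\psi(S+\delta)$. Since $\delta$ and $\log(1+\delta)$ have the same sign, (17) follows.

*Step 2: a decreasing potential.* Take any realizable $\mu$ with $p_\mu=P$ and $K(\mu,B_0)<\infty$. As before, it has finite expected length. Put $\delta_k=p_k/P-1>-1$, so that $S_k=S_{k-1}+\delta_k$. We have

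$$\mathrm{KL}(p_k\|P)+\mathrm{KL}(P\|p_k)=\mathbb E_P\big[\delta_k\log(1+\delta_k)\big].$$

Lemma C.2 with $p=P$, followed by (17), gives

$$\begin{aligned}K(\mu,B_{k-1})-K(\mu,B_k)&\ge\mathbb E_P\big[\delta_k\log(1+\delta_k)+\delta_k\,\psi(S_{k-1})\big]\\&\ge\mathbb E_P\Phi(S_k)-\mathbb E_P\Phi(S_{k-1}).\end{aligned}$$

So $K(\mu,B_k)+\mathbb E_P\Phi(S_k)$ is nonincreasing in $k$. Using $K\ge0$ and taking the infimum over $\mu$, we obtain $\mathbb E_P\Phi(S_k)\le D$.

*Step 3: total variation.* Let $u=\mathbb E_P|S_k|=2k\,\mathrm{TV}(\bar p_k,P)$. Jensen's inequality gives $\varphi(u)\le2D$.

We also have $\varphi(u)\ge u^2/(2+2u/3)$. Indeed, both sides and their first derivatives vanish at zero, and their second derivatives satisfy $(1+u)^{-1}\ge(1+u/3)^{-3}$.

Hence $u^2\le4D+\frac43Du$, which implies $u\le2\sqrt D+\frac43D$. Dividing by $2k$ completes the proof. ∎

## D Details of the examples

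### D.1 Proof of Proposition 5.1

Take outcomes $x_1,x_2,x_3$ and intermediate states $u_{12},u_{13},u_{23}$. At $s_0$, the move $a_i$ leads uniformly to one of the two intermediate states whose label contains $i$. At $u_{ij}$, two deterministic moves lead to $x_i$ and $x_j$, where the agent must stop.

The only way to reach $x_i$ almost surely is to play $a_i$ and then move to $x_i$. In particular, condition 3 of Corollary 3.2 holds, so (6) is unbiased for every energy.

Suppose that a per-transition correction is unbiased for every energy, and take $B$ from Theorem 3.1(b). As in the proof of Corollary 3.2, each $B(\cdot\mid x_i)$ is realizable, so it is the law just described. The optimal law $P\otimes B$ then uses every transition and every stop, so all values of $\rho$ are finite.

The uniform policy is therefore admissible, and (13) forces $P\otimes B$ to have full support. However, $P\otimes B$ gives zero mass to the trajectory that plays $a_1$, visits $u_{12}$ and ends at $x_2$. This is a contradiction. ∎

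### D.2 Proof of Proposition 5.2

In both environments, the agent makes one move from $s_0$ and must then stop. We let $P_B^0$ be the reversal of a positive policy $\pi_0$, with terminating state distribution $p_0$. By (8) and (10), the iteration is

$$\pi_j(a)\propto\pi_{j-1}(a)\exp\Big(\sum_xT(x\mid s_0,a)\,g_j(x)\Big),\qquad g_j=\log\frac P{p_{j-1}}-y_{j-1}. \tag{18}$$

If a policy $\pi^*$ attains $P$, then (12) gives $D\le\mathrm{KL}(\pi^*\|\pi_0)$.

(a) Use the environment (3) with $\beta^2=1/(2k)$. The uniform target is attained by the uniform policy. Write $\pi_j(a)=(1+am_j)/2$ with $m_j=\tanh\theta_j$, and take $m_0=\lambda$. Then $D\le-\frac12\log(1-\lambda^2)\le\lambda^2$.

With zero feedback, (18) becomes

$$\theta_j=\theta_{j-1}-\beta\operatorname{artanh}(\beta m_{j-1}).$$

Convexity of $\operatorname{artanh}$ on $[0,1)$ gives, by induction, $\theta_j\ge(1-\beta^2)\theta_{j-1}>0$. For $j\le k$ we thus have $\theta_j\ge(1-k\beta^2)\theta_0=\theta_0/2$. By concavity of $\tanh$ on $[0,\infty)$, $m_j\ge\lambda/2$. Therefore

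$$p_j(+1)-\tfrac12=\frac{\beta m_j}{2}\ge\frac{\lambda}{\sqrt{32k}}.$$

This bound passes to every mixture, and Pinsker's inequality gives the bound on KL.

(b) We use a chain construction in the spirit of Nesterov (2004). Let $N=2k+2$. The moves are $1,\dots,N$ and the outcomes are $0,\dots,N$. Move $i$ leads to $i-1$ or $i$ with probability $\frac12$ each.

Let $P$ be the terminating state distribution of $\pi^*(i)=(1+(-1)^i\lambda)/N$. Then $P>0$, and $P(v)=1/N$ for $1\le v\le N-1$. Take $\pi_0$ uniform. Bounding KL by the $\chi^2$-divergence gives $D\le\lambda^2$.

We claim that, for $j\le k$, each of $\pi_0,\dots,\pi_j$ is constant on $\{j+1,\dots,N-j\}$. This is clear for $j=0$. If it holds for $j-1$, then each of $P,p_0,\dots,p_{j-1}$ is constant on the outcomes $\{j,\dots,N-j\}$. So is $g_j$, because the scheme is pointwise. Equation (18) then gives the claim for $j$.

Consequently, every mixture $\bar\pi$ of $\pi_1,\dots,\pi_k$ has $\bar\pi(k+1)=\bar\pi(k+2)$. Put $e=\bar\pi-\pi^*$, with $e(0)=e(N+1)=0$. Then

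$$|e(k+1)-e(k+2)|=\frac{2\lambda}N,\qquad\bar p(v)-P(v)=\frac{e(v)+e(v+1)}2.$$

Taking alternating sums from each end of the chain,

$$\frac{2\lambda}N\le|e(k+1)|+|e(k+2)|\le\sum_{v=0}^{k}|e(v)+e(v+1)|+\sum_{v=k+2}^{N}|e(v)+e(v+1)|\le4\,\mathrm{TV}(\bar p,P).$$

Hence $\mathrm{TV}(\bar p,P)\ge\lambda/(2N)=\lambda/(4k+4)$. ∎
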